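\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\qd}{\dot q}
\newcommand{\qdd}{\ddot q}
\newcommand{\fab}{\widetilde h}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\energize}{\mathrm{energize}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Policies That Are Stable over Every Fabric:\\ A Characterization up to a Damping Margin}
\author{Claude}
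\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fabric stores prior experience in the dynamics underneath a policy. Fabrics get learned, retrained and swapped, so we would like to know which policies keep converging whatever the fabric turns out to be. Existing theory offers sufficient conditions. We give the converse.

Fix a Finsler energy in dimension $n\ge2$ and a policy that removes energy at high speed. We prove that exactly one of two things happens. Either some geometric fabric robustly holds an open set of initial states in perpetual motion, or any added damping, however slight, gives the policy a Lyapunov function of position and energy alone. Such a function brings every bounded trajectory to rest over every fabric. The result is a normal form for all policies that are stable over every fabric with a damping margin. For Riemannian energies and $n\ge3$, it follows that a smooth policy whose force at rest is not integrable is defeated by some fabric at every level of linear damping.

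We then find how much damping is needed when the fabric's paths have curvature at most $\kappa$. For the Euclidean energy, scalar damping, and a smooth position-dependent force that has finitely many zeros, all hyperbolic, and is a confining gradient outside a compact set, the critical damping satisfies $\beta_*(\kappa)^2/\kappa\to\Gamma$ as $\kappa\to\infty$. We identify $\Gamma$ exactly, both as an infimum over compatible potentials and as a supremum over loops. For a single attracting goal in $\R^n$, $\beta_*$ stays bounded precisely when the force is a rescaled gradient.
\end{abstract}

\section{Introduction}

A policy running over a fabric shares control of the robot with it. In the formulation of Ratliff and Van Wyk \cite{ratliff2023}, the system is
\begin{align}\label{eq:forced}
\qdd=\fab(q,\qd)+f(q,\qd).
\end{align}
The fabric $\fab$ conserves an energy and carries the behavior common to many tasks, while the policy $f$ steers and regulates energy for the task at hand. Any generator becomes a fabric once it is energized, so the fabric can be learned from data with almost no structural restrictions.

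That freedom puts a burden on the policy. The fabric does no work, but it chooses the direction of motion, and the direction of motion determines how much work the \emph{policy} does. If the fabric has a road along which the policy keeps pushing forward, the system can circulate forever. It is shown in \cite{ratliff2023} that a forced system which converges must end on the policy's zero set, and several ways to obtain convergence are given. A characterization of the stable policies is explicitly left open.

We resolve that question, up to an arbitrarily small damping margin, for stability that doesn't depend on the fabric. This is the kind needed when the prior is a black box or is still being trained. Among policies that remove energy at high speed, those that are stable with a margin over every geometric fabric are exactly the policies
\begin{align}\label{eq:normal}
f=-M_\Lag^{-1}\frac{\partial_qV}{\partial_EV}-b\,\qd+f_\perp .
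\end{align}
Here $V(q,E)$ is a function of position and energy with $\partial_EV>0$, the damping $b(q,\qd)$ is positive, and $f_\perp$ is any steering term that does no work.

This class is narrow. With a Riemannian energy in three or more dimensions, it excludes a generic potential pushing against a position-dependent system metric, unless the metric is conformal to the energy. Outside the class, damping has to be matched to the fabric, and our second main result says how. For the Euclidean energy and $f=f_0(q)-\beta\qd$, with hyperbolic zeros and a confining gradient at infinity, the critical damping over fabrics of curvature at most $\kappa$ obeys
\begin{align*}
\lim_{\kappa\to\infty}\frac{\beta_*(\kappa)^2}{\kappa}
=\inf_\psi\,\sup_q\,\|f_0\|\frac{\sin^2\alpha}{\cos\alpha}.
\end{align*}
The infimum runs over the compatible potentials of \cite{ratliff2023}, and $\alpha$ is the angle between $f_0$ and $-\partial\psi$. Compatible potentials were introduced as a sufficient condition. The formula shows that they determine the exact price of tolerating an unknown prior.

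\subsection{Related work}

Optimization fabrics \cite{ratliff2020} and bent Finsler systems \cite{vanwyk2022} converge under damped potentials because their total energy decreases. The closest results to ours are in \cite{ratliff2023}. Its Theorem III.5 regulates energy so that $\Lag+\psi$ decreases, and its Theorem IV.1 states that for each given fabric and system metric some finite damping yields convergence. The first recipe corresponds to $V=\psi+E$ in Equation~\ref{eq:normal}. We show that it becomes exhaustive once $V$ may be any function of position and energy, and that the damping in the second generally can't be chosen independently of the fabric. Learned fabrics appear in \cite{xie2022}, and policies trained over fabrics in \cite{vanwyk2024}.

In mechanics, forces that do no work are called gyroscopic, and they have long been used for obstacle avoidance \cite{chang2003}. The Kelvin--Tait--Chetaev theory says that they can't destabilize a fully damped potential minimum, and their interplay with nonconservative positional forces is well studied near equilibria \cite{krechetnikov2007,kirillov2010}. Recent work decides when \emph{some} gyroscopic term stabilizes a linear system with indefinite damping \cite{twotrace2026}. Our question is global and concerns \emph{all} such terms. It is invisible to linearization, since a geometric fabric vanishes to second order at rest. In spirit it is closer to the converse passivity theorem of Colgate and Hogan \cite{colgate1988}, with $V$ acting as a storage function \cite{willems1972}.

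Two of our tools come from elsewhere. The principle that absence of recurrence yields a Lyapunov function goes back to Conley \cite{conley1978} and, for cone fields, to Hawking \cite{hawking1969}. General smooth versions are due to Fathi and Siconolfi \cite{fathi2012} and Bernard and Suhr \cite{bernard2018}. Lemma~\ref{lem:descent} is a variant of those results, and we prove it only for completeness. The link between inaccessibility and integrating factors is Carath\'eodory's \cite{caratheodory1909,boyling1968}, and the holonomy argument in Theorem~\ref{thm:gap} follows Reeb \cite{reeb1952}. To our knowledge, the converse theorem for fabrics and the damping law are new.

\subsection{A note on notation}

The configuration space $Q$ is a connected open subset of $\R^{n-j}\times\mathbb T^j$ with $n\ge2$, so joints may be periodic. Norms, angles and lengths are Euclidean. A state $(q,\qd)$ is \emph{moving} if $\qd\ne0$.

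We fix a Finsler energy $\Lag$. It is homogeneous of degree 2 (HD2) in $\qd$, and on moving states it is smooth with positive definite tensor $M_\Lag=\partial^2_{\qd\qd}\Lag$. A \emph{fabric} is a locally Lipschitz $\fab$ such that $\qdd=\fab$ conserves $\Lag$. Fabrics vanish at rest. A \emph{geometric fabric} is the energization $\energize_\Lag[h]$ of an HD2 generator $h$ that is smooth on moving states. Energization adds to $h$ the multiple of $\qd$ that makes it conserve $\Lag$ \cite{ratliff2023}.

Along any forced system, the energy changes at the rate
\begin{align*}
\dot\Lag=P(q,\qd):=\qd^TM_\Lag f .
\end{align*}
We describe a moving state by its position $q$, energy $E=\Lag$ and direction $u=\qd/\|\qd\|$. Write $p(q,E,u)=P/\|\qd\|$ for the work per unit length and $\Pi_u=I-uu^T$. With primes denoting derivatives in arc length, Equation~\ref{eq:forced} over a geometric fabric reads
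\begin{align}\label{eq:arc}
q'=u,\quad E'=p(q,E,u),\quad u'=\frac{\Pi_u(h+f)}{\|\qd\|^2}.
\end{align}
The fabric appears only in the last equation. For piecewise $C^1$ curves, conditions on the velocity apply to both one-sided velocities at a corner.

\subsection{Overview}

Section~\ref{sec:stable} introduces certificates and shows in Theorem~\ref{thm:sufficient} that they guarantee stability over every fabric. Theorem~\ref{thm:alternative} is the converse, and Corollary~\ref{cor:normal} gives the normal form. These results allow any Finsler energy and any zero set.

Section~\ref{sec:rest} works out what the converse demands of a policy's force at rest, and Corollary~\ref{cor:metric} applies it to system metrics.

Section~\ref{sec:damping} turns to fabrics of bounded curvature. Theorem~\ref{thm:law} is the damping law, and Theorem~\ref{thm:gap} shows that for a single goal there is no regime between bounded damping and square root growth. Section~\ref{sec:conclusions} collects the design lessons and the limitations.

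\section{Stability over Every Fabric}
\label{sec:stable}

\begin{definition}[Policies]
A \emph{policy} is a field $f(q,\qd)$ that is locally Lipschitz on moving states. It is \emph{regular} if it is locally Lipschitz on all states, and then its \emph{zero set} is $\cS=\{q\mid f(q,0)=0\}$. It is \emph{capped} if for each compact $K\subset Q$ we have $P<0$ whenever $q\in K$ and $\Lag$ is large enough.
\end{definition}

A bounded force plus a damper $-\beta\qd$ with constant $\beta>0$ is capped. We allow policies that aren't regular because metrics that depend on the direction of motion are discontinuous at rest.

\begin{definition}[Settling]
A policy \emph{settles} over a fabric if $\qd\to0$ along every trajectory of Equation~\ref{eq:forced} that stays in a compact subset of $Q\times\R^n$ for all $t\ge0$. When the policy isn't regular, we count only trajectories that never stop.
\end{definition}

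\begin{definition}[Certificates]
A \emph{certificate} for $f$ is a smooth function $V(q,E)$ on $Q\times(0,\infty)$ such that
\begin{align}\label{eq:cert}
\partial_qV\cdot\qd+\partial_EV\,P(q,\qd)<0
\end{align}
at every moving state, with $V$ evaluated at $(q,\Lag(q,\qd))$.
\end{definition}

The left side of Equation~\ref{eq:cert} is $\dot V$, and it is the same over every fabric. We ask nothing of $V$ at zero energy.

\begin{theorem}[Certificates suffice]\label{thm:sufficient}
A policy with a certificate settles over every fabric, geometric or not. If the policy is regular, every trajectory that stays in a compact set converges to $\cS\times\{0\}$.
\end{theorem}
\begin{proof}
Let $\phi_t$ be the flow and $\xi(t)$ a trajectory. We first show that $V(\xi(t_2))\le V(\xi(t_1))$ whenever $t_1<t_2$ and both states are moving. This is clear unless the trajectory stops in between, which we need only consider for regular $f$. The states whose trajectories ever stop lie in the image of the locally Lipschitz map $(q,t)\mapsto\phi_{-t}(q,0)$. That image has measure zero because $n+1<2n$. So $\xi(t_1)$ is a limit of states whose trajectories don't stop, and the inequality follows by continuity.

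Now let the trajectory stay in a compact set, and suppose $\xi(t_i)$ tends to a moving state $\xi_*$ for some $t_i\to\infty$. By monotonicity, $V(\xi(t))\ge V(\xi_*)$ at all moving times. But for small $t>0$,
\begin{align*}
V(\xi(t_i+t))\to V(\phi_t\xi_*)<V(\xi_*),
\end{align*}
a contradiction. Hence $\qd\to0$. For regular $f$ the limit set is invariant and consists of states at rest, so $\qdd=f(q,0)=0$ on it.
\end{proof}

The next definition describes a strong form of failure and the mechanism behind it.

\begin{definition}[Traps and pump loops]
A fabric \emph{traps} $f$ if there is a compact set $Z$ of moving states, with nonempty interior, that is forward invariant under $\qdd=\fab+\widehat f$ for every policy $\widehat f$ uniformly close enough to $f$ on $Z$.

A \emph{pump loop} for $f$ is a closed piecewise $C^1$ curve $(\gamma,e)$ in $Q\times(0,\infty)$ with $\|\gamma'\|=1$ and
\begin{align*}
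e'<p(\gamma,e,\gamma').
\end{align*}
\end{definition}

Along a pump loop, the policy supplies more energy than is needed to sustain the periodic profile $e$. The definition makes no mention of a fabric.

\begin{theorem}[The alternative]\label{thm:alternative}
For a capped policy $f$, exactly one of the following holds.
\begin{enumerate}
\item[(A)] Some geometric fabric traps $f$.
\item[(B)] For every smooth function $\mu>0$ on moving states, the policy $f-\mu\qd$ has a certificate.
\end{enumerate}
Case (A) occurs if and only if $f$ has a pump loop.
\end{theorem}

The proof uses two lemmas. The first builds a lane around a given closed curve. A geometric fabric can't sense speed, so it can't cancel the policy's steering exactly, and the lane has to hold against a whole range of disturbances. We keep track of the constants for use in Section~\ref{sec:damping}.

\begin{lemma}[Lanes]\label{lem:lane}
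Let $\gamma(\ell)$ be a smooth closed unit speed curve in $Q$ with tangent $\tau(\ell)$, such that $(\gamma,\tau)$ is injective on the parameter circle. For each small $r>0$ there are a compact region $\cT_r\subset Q\times S^{n-1}$ with nonempty interior, a smooth phase $\ell(q,u)$ defined near $\cT_r$, a constant $C_r$, and a smooth field $k(q,u)\perp u$ with $\|k\|\le1$, having these properties.
\begin{enumerate}
\item On $\cT_r$ we have $(q,u)=(\gamma(\ell),\tau(\ell))+O(r)$, and $\ell'=1+O(r)$ whenever $q'=u$.
\item The system $q'=u$, $u'=\kappa k+d$ points strictly into $\cT_r$ on its boundary whenever $d\perp u$ and $\|d\|<\kappa-C_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $(\ell,y,u)\mapsto(\gamma(\ell)+y,u)$ for $y\perp\tau(\ell)$. Along the compact curve $\{y=0,\ u=\tau\}$ this map is an injective local diffeomorphism, so it gives coordinates on a neighborhood. Set
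\begin{align*}
X=\frac{\tau-y}{\sqrt{1+\|y\|^2}},\quad
\cT_r=\Big\{\|y\|\le r,\ \|u-X\|\le\frac r2\Big\}.
\end{align*}
Differentiating $y\cdot\tau=0$ gives $\ell'=u\cdot\tau/(1-y\cdot\partial_\ell\tau)$, and property 1 follows.

On the face $\|y\|=r$, with $r\le1$,
\begin{align*}
\big(\tfrac12\|y\|^2\big)'=y\cdot u\le-\frac{r^2}{\sqrt{1+r^2}}+\frac{r^2}2<0 .
\end{align*}
On the face $\|u-X\|=r/2$, the length $m=\|\Pi_uX\|$ is a positive constant. Let $k$ be $\Pi_uX/\|\Pi_uX\|$ times a cutoff that equals one on this face and is supported near it. On the face,
\begin{align*}
(u\cdot X)'\ge m(\kappa-\|d\|)-\|X'\| .
\end{align*}
Locally $X$ depends only on $q$, so $X'$ involves neither $\kappa$ nor $d$. Take $C_r=\sup_{\cT_r}\|X'\|/m$.
\end{proof}

By Equation~\ref{eq:arc}, the geometric fabric generated by
\begin{align}\label{eq:gen}
h=\kappa\|\qd\|^2k(q,u)
\end{align}
realizes this lane, with disturbance $d=\Pi_uf/\|\qd\|^2$.

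The second lemma produces decreasing functions. Let $\mathcal X$ be an open subset of $\R^{m-j}\times\mathbb T^j$. For a set $\cO\subset\mathcal X\times(\R^m\setminus\{0\})$, an \emph{$\cO$-curve} is a piecewise $C^1$ curve of positive duration whose velocities lie in $\cO$.

\begin{lemma}[Descent functions]\label{lem:descent}
Let $\cO$ be open, and let $\cK\subset\cO$ be compact over each compact subset of $\mathcal X$. There is a smooth $V$ on $\mathcal X$ with $dV_x(w)\le0$ for all $(x,w)\in\cK$. The inequality is strict whenever $x$ lies on no closed $\cO$-curve.
\end{lemma}
\begin{proof}
Choose a continuous $\delta(x)>0$ so that the closed ball of radius $2\delta(x)$ about $x$ is embedded in $\mathcal X$, and so that $(\bar x,\bar w)\in\cO$ whenever $(x,w)\in\cK$, $\|\bar x-x\|\le2\delta(x)$ and $\|\bar w-w\|\le\delta(x)\|w\|$.

Fix $x_0$ on no closed $\cO$-curve, and let $A$ be the set of endpoints of $\cO$-curves starting at $x_0$. It is open, no $\cO$-curve leaves it, and $x_0\notin A$. By a partition of unity with small weights, choose a smooth $r(x)>0$ that is constant near $x_0$, with $r\le\delta$ and $\|dr\|\le\delta/2$. Let $\zeta$ be a smooth function that is positive on the open unit ball and zero elsewhere, and define
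\begin{align*}
W(x)&=\int 1_A\big(x+r(x)\eta\big)\,\zeta(\eta)\,d\eta\\
&=r(x)^{-m}\int_A\zeta\Big(\frac{\bar x-x}{r(x)}\Big)d\bar x .
\end{align*}
The second form shows that $W$ is smooth. For $(x,w)\in\cK$, the curve $t\mapsto x+tw+r(x+tw)\eta$ is an $\cO$-curve for small $t$, uniformly in $\|\eta\|\le1$. The first form therefore gives $dW_x(w)\ge0$.

Now let $(x_0,w)\in\cK$. Segments with velocity $w$ in the ball of radius $2\delta(x_0)$ about $x_0$ are $\cO$-curves, so the distributional derivative $\partial_w1_A$ is a nonnegative measure there. For small $t>0$, a neighborhood of $x_0+tw$ lies in $A$. A neighborhood of $x_0-tw$ misses $A$, since $x_0$ can be reached from each of its points. So the measure has positive mass in the open ball of radius $r(x_0)$. Near $x_0$ the function $W$ is a convolution, and $dW_{x_0}(w)$ is the integral of its kernel against this measure. Hence $dW_{x_0}(w)>0$.

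By compactness, $dW>0$ on $\cK$ over a neighborhood of $x_0$. Countably many of these neighborhoods cover all the points $x_0$ under consideration. Take $V=-\sum_ic_iW_i$ with weights $c_i>0$ small enough that the series converges locally in $C^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alternative}]
\emph{No pump loop implies (B).} On $\mathcal X=Q\times(0,\infty)$, let $\cO$ consist of the vectors $(w_q,w_E)$ at $(q,E)$ with
\begin{align*}
w_q\ne0,\qquad w_E<\|w_q\|\,p\big(q,E,w_q/\|w_q\|\big).
\end{align*}
This set is open, and a closed $\cO$-curve is a reparameterized pump loop. Let $\cK$ consist of the vectors $(\qd,\,P-2\mu\Lag)/\|\qd\|$ at $(q,\Lag)$, over all moving states. Lemma~\ref{lem:descent} gives $V$ with $dV<0$ on $\cK$. Since $\qd^TM_\Lag\qd=2\Lag$, this $V$ is a certificate for $f-\mu\qd$.

\emph{A pump loop implies (A).} Suppose $e'\le p(\gamma,e,\gamma')-\delta$ with $\delta>0$. We first smooth the loop. Because $n\ge2$, each corner of $\gamma$ can be replaced by a short smooth turn, and a $C^1$-small perturbation then removes all self-tangencies. We get smooth closed curves $\gamma_i\to\gamma$ on the same parameter circle, with constant speeds $c_i\to1$, unit tangents $\tau_i\to\gamma'$ in $L^1$, and $(\gamma_i,\tau_i)$ injective. Then
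\begin{align*}
\Delta_i=c_i\,p(\gamma_i,e,\tau_i)-p(\gamma,e,\gamma')\to0\quad\text{in }L^1 .
\end{align*}
Let $\bar\Delta_i$ be the mean of $\Delta_i$, and put $e_i=e+\int_0^\ell(\Delta_i-\bar\Delta_i)$. These functions are periodic and tend to $e$ uniformly, so for large $i$ they are positive and
\begin{align*}
\partial_\ell e_i\le c_i\,p(\gamma_i,e_i,\tau_i)-\delta/2 .
\end{align*}
After mollifying $e_i$ and rescaling the parameter, we have a smooth pump loop to which Lemma~\ref{lem:lane} applies. Call it $(\gamma,e)$ again.

Using the cap, choose $E_1>\max e$ so that $p<0$ at energy $E_1$ near $\gamma$. Let
\begin{align*}
Z=\{(q,u)\in\cT_r,\ e(\ell)\le E\le E_1\}.
\end{align*}
On the face $E=e(\ell)$ we have
\begin{align*}
\big(E-e(\ell)\big)'=p(q,e(\ell),u)-\ell'\,\partial_\ell e,
\end{align*}
which is positive for small $r$ by property 1. On the face $E=E_1$ we have $E'<0$. Fix such an $r$. The disturbance $\Pi_uf/\|\qd\|^2$ is bounded on $Z$, so for large $\kappa$ the fabric of Equation~\ref{eq:gen} points strictly inward on the remaining faces. All these inequalities are strict on compact sets, so they survive small changes to $f$.

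\emph{The cases are exclusive.} If (A) holds, $Z$ is also forward invariant for $f-\mu\qd$ with a small constant $\mu>0$. A certificate for that policy would be bounded on $Z$ and would decrease there at a uniform rate forever, which is impossible.
\end{proof}

\begin{corollary}[Normal form]\label{cor:normal}
For a capped policy $f$ the following are equivalent.
\begin{enumerate}
\item For some smooth margin $\mu>0$ on moving states, $f+\mu\qd$ is capped and settles over every geometric fabric.
\item $f$ has a certificate.
\item On moving states, $f$ has the form of Equation~\ref{eq:normal} with $V$ smooth, $\partial_EV>0$, $b>0$ and $\qd^TM_\Lag f_\perp=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under condition 1, $f+\mu\qd$ is not trapped, so (B) applies to it and gives condition 2. Conversely, the certificate inequality and the cap are strict, so they persist for a small enough function $\mu$. Theorem~\ref{thm:sufficient} then gives condition 1.

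Let $V$ be a certificate. At any $(q,E)$ some direction has $\partial_qV\cdot\qd\ge0$, and for that direction $\partial_EV\,P<0$. So $\partial_EV$ never vanishes. It is positive at large $E$ by the cap, hence positive everywhere. Define
\begin{align*}
b=-\frac{1}{2\Lag}\Big(P+\frac{\partial_qV\cdot\qd}{\partial_EV}\Big)>0,
\end{align*}
and let $f_\perp$ be the remainder in Equation~\ref{eq:normal}. Then $\qd^TM_\Lag f_\perp=0$. Conversely, Equation~\ref{eq:normal} gives $\dot V=-2b\Lag\,\partial_EV<0$.
\end{proof}

A training system that searches over $(V,b,f_\perp)$ therefore loses none of the capped policies that are stable with a margin over all priors. The corollary also shows that geometric fabrics are already the worst case: a capped policy that handles all of them with a margin handles speed-dependent fabrics too.

\begin{remark}
Removing damping preserves pump loops. So for any capped $f$ there is a critical value $\beta_c\in[0,\infty]$ such that $f-\beta\qd$ is trapped by some geometric fabric for $0\le\beta<\beta_c$ and has a certificate for $\beta>\beta_c$. The theorem doesn't decide what happens at $\beta_c$. For instance, a spring with a damper that acts only at high speed has no pump loop, yet it oscillates forever.
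\end{remark}

\section{The Force at Rest}
\label{sec:rest}

One might expect $\beta_c$ to be finite for any reasonable policy. But a fabric bends paths just as sharply at low speed, where dampers are weak. In this section $\Lag=\frac12\qd^TG(q)\qd$ is Riemannian and $f$ is smooth on all states. Define the \emph{work form} $\omega=Gf(q,0)\cdot dq$, and call a closed piecewise $C^1$ curve a \emph{positive loop} if $\omega(\gamma')>0$ everywhere along it.

\begin{proposition}[Integrability]\label{prop:integrable}
If a smooth capped policy has a positive loop, some geometric fabric traps it. If $n\ge3$ and $\omega\wedge d\omega\ne0$ at even one point, there is a positive loop.
\end{proposition}
\begin{proof}
As $E\to0$, $p(q,E,u)\to\omega(u)$ uniformly on compact sets. A positive loop with a small constant energy $e$ is therefore a pump loop.

If $\omega\wedge d\omega\ne0$ at a point, then near that point $\omega$ restricts to a contact form on some three-dimensional affine subspace. By Darboux's theorem, it equals $dz+x\,dy-y\,dx$ in suitable local coordinates on the subspace. A small counterclockwise circle about the origin of the plane $z=0$ is a positive loop.
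\end{proof}

A smooth damper doesn't change $\omega$, so it can't remove this obstruction. That determines when a position-dependent system metric can be paired with a damper that suits every fabric.

\begin{corollary}[System metrics]\label{cor:metric}
Let $n\ge3$ and let $M(q)$ be smooth and positive definite. The following are equivalent.
\begin{enumerate}
\item For every smooth $\psi$ there is a smooth $B(q,\qd)$ such that $f=-M^{-1}(\partial\psi+B\qd)$ is capped and settles over every geometric fabric.
\item $M=G/\lambda$ for a positive scalar function $\lambda(q)$.
\end{enumerate}
If $M(q_0)$ is not a multiple of $G(q_0)$, no such $B$ exists unless the gradient and Hessian of $\psi$ at $q_0$ lie in a proper algebraic set.
\end{corollary}
\begin{proof}
Given condition 2, take $B=\beta M$ with $\beta=1+(\qd\cdot\partial\log\lambda)^2$. The policy is capped, and $V=\psi+E/\lambda$ satisfies
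\begin{align*}
\dot V=-\frac{\Lag}{\lambda}\big(2\beta+\qd\cdot\partial\log\lambda\big)<0 .
\end{align*}

Now suppose $T=GM^{-1}$ is not scalar at $q_0$. Since $\omega=-T\partial\psi\cdot dq$, the value of $\omega\wedge d\omega$ at $q_0$ is a polynomial in the gradient $\xi$ and Hessian $H$ of $\psi$ there. Choose $\eta$ with $\eta$ and $T\eta$ independent, and then $\xi$ with $T\xi$ outside their span. For $H=t\eta\eta^T$, the coefficient of $t$ is $T\xi\wedge\eta\wedge T\eta\ne0$. So the polynomial is nonzero, and Proposition~\ref{prop:integrable} applies off its zero set.
\end{proof}

\begin{remark}
The usual total energies $V=\phi(q)+E$ don't suffice as certificates. Letting $\qd\to0$ in Equation~\ref{eq:cert} would force $\omega=-d\phi$, whereas the form $-\lambda\,d\psi$ above is generally not closed.
\end{remark}

\section{Damping over Fabrics of Bounded Curvature}
\label{sec:damping}

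Trapping a heavily damped policy takes a sharply curved fabric, and in practice we can bound the output of a learned generator. This section finds the resulting trade between curvature and damping.

Throughout the section, $\Lag=\frac12\|\qd\|^2$ and
\begin{align}\label{eq:damped}
\qdd=\fab+f_0(q)-\beta\qd .
\end{align}
We assume that $f_0$ is smooth, that its zero set $\cS$ is finite, and that each zero is hyperbolic, meaning that the Jacobian has no eigenvalue on the imaginary axis. We also assume $f_0=-\partial U$ outside a compact set $K_0$, for a smooth $U$ with compact sublevel sets. The last condition is automatic when $Q$ is a torus. Write $F=\|f_0\|$.

\begin{definition}[Critical damping]
A geometric fabric has \emph{curvature at most $\kappa$} if $\|\fab\|\le\kappa\|\qd\|^2$. Let $\beta_*(\kappa)$ be the infimum of the $\beta_0>0$ such that, for all $\beta\ge\beta_0$ and all such fabrics, every trajectory of Equation~\ref{eq:damped} converges to rest at a point of $\cS$.
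\end{definition}

Following \cite{ratliff2023}, a smooth potential $\psi$ is \emph{compatible} with $f_0$ if $\partial\psi=0$ on $\cS$ and $\partial\psi\cdot f_0<0$ elsewhere. Let $\alpha(q)\in[0,\pi/2)$ be the angle between $f_0$ and $-\partial\psi$.

\begin{theorem}[The damping law]\label{thm:law}
Under the assumptions of this section, $\Gamma=\lim_{\kappa\to\infty}\beta_*(\kappa)^2/\kappa$ exists in $[0,\infty]$, and
\begin{align}\label{eq:law}
\Gamma=\inf_\psi\,\sup_{q\notin\cS}\frac{F\sin^2\alpha}{\cos\alpha}
=\sup_\gamma\,\min_\ell\frac{(f_0\cdot\tau)^2}{\|\Pi_\tau f_0\|}.
\end{align}
Here $\psi$ ranges over compatible potentials, and $\gamma$ over positive loops with unit tangent $\tau$. An empty infimum is $\infty$, an empty supremum is $0$, and a zero denominator gives $\infty$.
\end{theorem}

Any one potential thus bounds $\Gamma$ from above, and any one loop bounds it from below. The loop formula has a simple reading. Held to the direction $\tau$, the system creeps along at speed $f_0\cdot\tau/\beta$, and the fabric needs curvature $\beta^2\|\Pi_\tau f_0\|/(f_0\cdot\tau)^2$ to resist the sideways push of the policy. The theorem says that no maneuver, such as building up speed and then turning hard, does asymptotically better.

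Denote the two expressions in Equation~\ref{eq:law} by $\Gamma_{\rm pot}$ and $\Gamma_{\rm loop}$. For $g>0$, define $\theta_g(q)\in[0,\pi/2)$ by
\begin{align*}
F\cos^2\theta_g=g\sin\theta_g .
\end{align*}
A \emph{$g$-curve} is a piecewise $C^1$ curve in $Q\setminus\cS$ whose velocity makes an angle less than $\theta_g$ with $f_0$. These cones narrow as $g$ grows, and $\Gamma_{\rm loop}$ is the supremum of the $g$ that admit a closed $g$-curve. Because $\cos^2\theta/\sin\theta$ is decreasing, off $\cS$ we have
\begin{align}\label{eq:angles}
\alpha+\theta_g<\pi/2\iff F\sin^2\alpha<g\cos\alpha .
\end{align}

We first show that a cycle passing through a saddle can be rerouted around it. Near a zero, use linear coordinates $(x,y)$ along the stable and unstable subspaces, with inner products for which the linearized flow strictly contracts $x$ and strictly expands $y$. Let $B_\rho=\{|x|\le\rho,\ |y|\le\rho\}$.

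\begin{lemma}[Passing a zero]\label{lem:pass}
Let $g<g'$ and let $\rho$ be small. There is a $\delta\in(0,\rho/16)$ with the following property. If one $g'$-curve in $B_{\rho/2}$ runs from $q_-\in\partial B_{\rho/2}$ to $B_\delta$, and another from $B_\delta$ to $q_+\in\partial B_{\rho/2}$, then a $g$-curve runs from $q_-$ to $q_+$.
\end{lemma}
\begin{proof}
Parameterize a $g$-curve so that $\qd=f_0+w$ with $w\perp f_0$. It then solves
\begin{align}\label{eq:nonaut}
\qd=f_0(q)+\tan\theta_g(q)\,\Omega(t)f_0(q),
\end{align}
where $\Omega=(wf_0^T-f_0w^T)/(F^2\tan\theta_g)$, evaluated along the curve, is skew with norm less than one. Every other solution of Equation~\ref{eq:nonaut} off $\cS$ is also a $g$-curve. The function $\tan\theta_g$ is locally Lipschitz and vanishes on $\cS$. So on $B_\rho$ the right side is the linearization of $f_0$ plus a term with Lipschitz constant $O(\rho)$, uniformly in $\Omega$. At a sink or a source, one of the two given curves therefore can't exist. Assume the zero is a saddle.

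Let $q_1$ be the last point of the incoming curve on $\partial B_{\rho/4}$. A piece of fixed length preceding $q_1$ lies outside $B_{\rho/8}$, where $\theta_g-\theta_{g'}$ is bounded below. Adding a linearly growing displacement along that piece shows that $g$-curves from $q_-$ reach every point within $\epsilon$ of $q_1$, where $\epsilon>0$ depends on neither the curve nor $\delta$.

Take the disc of radius $\epsilon$ about $q_1$ parallel to the $y$ subspace. Flow it by Equation~\ref{eq:nonaut}, using the $\Omega$ of the rest of the incoming curve, which stays in $B_{\rho/4}$. For small $\rho$, the difference of two solutions in $B_\rho$ preserves the cone $|\Delta x|\le|\Delta y|/2$, and in that cone $|\Delta y|$ grows at least like $e^{ct}$ for a fixed $c>0$. By the usual graph transform \cite[Section 6.2]{katok1995}, the image at time $t$ contains the graph of a $\frac12$-Lipschitz function $x(y)$ over a ball of radius $\min\{\epsilon e^{ct},\rho/2\}$, centered on the incoming curve. Speed is at most proportional to the distance from the zero, so the time needed to reach $B_\delta$ tends to infinity as $\delta\to0$. For small $\delta$ we obtain a graph of radius $\rho/2$, centered in $B_\delta$, all of whose points can be reached from $q_-$.

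Reversing time gives a $\frac12$-Lipschitz graph $y(x)$ of radius $\rho/2$, centered in $B_\delta$, from all of whose points $q_+$ can be reached. Since $\delta<\rho/16$, each function maps the ball of radius $\rho/4$ about the origin into the corresponding ball. Their composition is a contraction, so the graphs meet.
\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
For every $g>\Gamma_{\rm loop}$ there is a compatible $\psi$ with $F\sin^2\alpha<g\cos\alpha$ off $\cS$, and with $\partial\psi\cdot f_0\le-c\,\mathrm{dist}(q,\cS)^2$ near $\cS$ for some $c>0$. Moreover, $\Gamma_{\rm pot}=\Gamma_{\rm loop}$.
\end{lemma}
\begin{proof}
Choose $\Gamma_{\rm loop}<g_0<g_1<g$. By hyperbolicity, each zero has a quadratic form $\psi_0$ with $\partial\psi_0\cdot f_0\le-c\,\mathrm{dist}(q,\cS)^2$ nearby. Since $\theta_g\to0$ at $\cS$, we can take disjoint boxes $B_\rho$ so small that, off $\cS$, $d\psi_0<0$ in the boxes on all directions within $\theta_g$ of $f_0$. Extend $\psi_0$ from the boxes to a smooth compactly supported function. Take $\delta$ from Lemma~\ref{lem:pass} for the pair $g_0<g_1$, common to all the zeros.

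Let $\cO$ contain the vectors at angle less than $\theta_{g_1}$ from $f_0$, together with all nonzero vectors over the interiors of the boxes $B_\delta$. Let $\cK$ contain the unit vectors at angle at most $\theta_g$ from $f_0$, together with all unit vectors over the boxes $B_{\delta/2}$.

Suppose a closed $\cO$-curve passes through a point outside the boxes $B_{\rho/2}$. Finitely many of its passages through those boxes meet a $B_\delta$. Apply Lemma~\ref{lem:pass} to each such passage, using the part before its first contact with $B_\delta$ and the part after its last. The result is a closed $g_0$-curve, contradicting $g_0>\Gamma_{\rm loop}$.

Lemma~\ref{lem:descent} now gives $V$ with $dV\le0$ on $\cK$, strictly outside the boxes $B_{\rho/2}$. In particular $V$ is constant on each $B_{\delta/2}$. For a large constant $\Lambda$, the function $\psi=\psi_0+\Lambda V$ strictly decreases in every direction within $\theta_g$ of $f_0$, at every point off $\cS$. Equation~\ref{eq:angles} gives the first claim, and hence $\Gamma_{\rm pot}\le\Gamma_{\rm loop}$.

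Conversely, a compatible potential can't strictly decrease all the way around a closed $g$-curve. So Equation~\ref{eq:angles} gives $F\sin^2\alpha\ge g\cos\alpha$ somewhere on the curve, and $\Gamma_{\rm pot}\ge\Gamma_{\rm loop}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{An absorbing set.} Let $\beta\ge1$, $C_0=\max\|f_0+\partial U\|$ and $H=U+\Lag$. Then
\begin{align*}
\dot H=(f_0+\partial U)\cdot\qd-\beta\|\qd\|^2 .
\end{align*}
Fix $H_0>\max_{K_0\cup\cS}U+C_0^2/2$. The region $H\ge H_0$ contains no equilibria, and $\dot H<0$ at its moving states. By LaSalle's theorem, every trajectory eventually stays in $\{H\le H_0\}$. Also, $\frac{d}{dt}\|\qd\|\le F-\beta\|\qd\|$. In the scaled velocity $z=\beta\qd$, every trajectory therefore eventually stays in the compact set
\begin{align*}
D=\Big\{U\le H_0,\ \|z\|\le1+\max_{U\le H_0}F\Big\},
\end{align*}
which depends on neither $\beta$ nor the fabric.

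\emph{Upper bound.} Let $g>\Gamma_{\rm loop}$ and take $\psi$ from Lemma~\ref{lem:dual}. Suppose $\beta^2\ge g\kappa$. Then
\begin{align*}
\dot z=\beta(f_0-z+\fab),\quad z\cdot\fab=0,\quad\|\fab\|\le\|z\|^2/g .
\end{align*}
For smooth positive functions $a(q)$ and $b(q)$, set
\begin{align*}
W=\psi+\beta^{-2}\Big(b\,\partial\psi\cdot z+\frac a2\|z\|^2\Big).
\end{align*}
Write $N=\|\partial\psi\|$. On $D$, differentiation gives $\beta\dot W\le R+C\beta^{-2}\|z\|^2$. The last term comes from the $q$ dependence of the bracket, $C$ depends on neither $\beta$ nor the fabric, and
\begin{align*}
R={}&\big((1-b)\partial\psi+af_0\big)\cdot z+b\,\partial\psi\cdot f_0\\
&-\big(a-bN/g\big)\|z\|^2 .
\end{align*}
Off $\cS$, choose
\begin{align*}
b=\frac{g}{g+2F\cos\alpha},\qquad a=\frac{2bN}{g}.
\end{align*}
The coefficient of $z$ becomes $\frac{2b}g(F\cos\alpha\,\partial\psi+Nf_0)$, which has norm $\frac{2b}gNF\sin\alpha$. Completing the square,
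\begin{align*}
R\le-\frac{bN}{g}\Big[&\big(\|z\|-F\sin\alpha\big)^2\\
&+F\big(g\cos\alpha-F\sin^2\alpha\big)\Big]<0 .
\end{align*}
Near $\cS$, choose instead $b=1$ and a small constant $a$. Close enough to $\cS$ we have $N\le ga/2$, and then
\begin{align*}
R\le aF^2-c\,\mathrm{dist}(q,\cS)^2-\frac a4\|z\|^2 .
\end{align*}
This is negative definite for small $a$, since $F=O(\mathrm{dist}(q,\cS))$.

$R$ is affine in $(a,b)$, so we can blend the two choices with a cutoff. By compactness, $R\le-c_1(F^2+\|z\|^2)$ on $D$ for some $c_1>0$. For all $\beta$ above a constant independent of $\kappa$, we get $\beta\dot W\le-\frac{c_1}2(F^2+\|z\|^2)$ on $D$. By LaSalle's theorem, every trajectory converges to rest at a point of the finite set $\cS$. Hence $\beta_*(\kappa)^2\le g\kappa$ for large $\kappa$.

\emph{Lower bound.} Let $0<g<\Gamma_{\rm loop}$ and take a closed $g$-curve $\gamma$. The cones are open and convex, so after mollifying and perturbing $\gamma$ we may apply Lemma~\ref{lem:lane} to it. Along the curve, $\|\Pi_\tau f_0\|/(f_0\cdot\tau)^2<1/g$. Put $\sigma(\ell)=\eta\,f_0\cdot\tau$ with $\eta<1$ close to one. For small fixed $r$ and $c>0$, we have on $\cT_r$
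\begin{align*}
f_0\cdot u\ge(1+c)\sigma(\ell),\qquad
\frac{\|\Pi_uf_0\|}{\sigma(\ell)^2}\le\frac1g-c .
\end{align*}
Let $\beta^2=g\kappa$, and use the fabric of Equation~\ref{eq:gen}, which has curvature at most $\kappa$. Consider
\begin{align*}
Z=\Big\{(q,u)\in\cT_r,\ \sigma(\ell)\le\|z\|\le1+\max_{\cT_r}F\Big\}.
\end{align*}
In arc length, $\|z\|'=\beta^2(f_0\cdot u/\|z\|-1)$. This is negative on the upper face. On the lower face it is at least $c\beta^2$, which exceeds $\sigma(\ell)'$ for large $\kappa$. The disturbance satisfies
\begin{align*}
\|d\|=\beta^2\frac{\|\Pi_uf_0\|}{\|z\|^2}\le\kappa-c\beta^2<\kappa-C_r
\end{align*}
for large $\kappa$. So $Z$ is a trap, and $\beta_*(\kappa)^2\ge g\kappa$ for large $\kappa$.

The two bounds and Lemma~\ref{lem:dual} give Equation~\ref{eq:law}.
\end{proof}

\begin{remark}
In the plane, take a spring with some swirl, $f_0=-q+\varphi(\|q\|)Jq$, where $J$ is a quarter turn and $\varphi$ is smooth with compact support in $(0,\infty)$. The potential $\frac12\|q\|^2$ and the circles about the origin give matching bounds, so $\Gamma=\max_r r\varphi(r)^2$.
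\end{remark}

\begin{corollary}\label{cor:cond}
Let $f_0=-M^{-1}\partial\psi$. Suppose $\psi$ is smooth with compact sublevel sets and finitely many critical points, all nondegenerate, and that $M(q)$ is smooth, positive definite and equal to $I$ outside a compact set. If $\chi(q)$ is the condition number of $M(q)$, then
\begin{align*}
\Gamma\le\max_q\,\|M^{-1}\partial\psi\|\,\frac{(\chi-1)^2}{2\sqrt\chi\,(\chi+1)} .
\end{align*}
If also $n\ge3$ and $\omega\wedge d\omega\not\equiv0$, then $\Gamma>0$, and $\beta_*(\kappa)$ grows exactly like $\sqrt\kappa$.
\end{corollary}
\begin{proof}
At a zero, the Jacobian $-M^{-1}\partial^2\psi$ has real nonzero eigenvalues, so Theorem~\ref{thm:law} applies. The potential $\psi$ is compatible, and Kantorovich's inequality gives $\cos\alpha\ge2\sqrt\chi/(1+\chi)$. That yields the upper bound. Under the last hypothesis, Proposition~\ref{prop:integrable} supplies a positive loop, so $\Gamma_{\rm loop}>0$.
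\end{proof}

When $\Gamma=0$, the law says only that $\beta_*=o(\sqrt\kappa)$. For a policy with a single goal, much more is true.

\begin{theorem}[No intermediate growth]\label{thm:gap}
In addition to the assumptions of this section, let $Q=\R^n$ and $\cS=\{0\}$, and let the eigenvalues of $A=\partial f_0(0)$ have negative real parts. The following are equivalent.
\begin{enumerate}
\item $\Gamma=0$.
\item On every closed ball, $f_0=-\lambda\,\partial\psi$ for some $C^1$ function $\psi$ and positive Lipschitz function $\lambda$.
\item $\sup_\kappa\beta_*(\kappa)<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition 3 clearly implies condition 1. Given condition 2, use a ball containing $\{U\le H_0\}$ and put $V=\psi+\Lag/\lambda$. Along a trajectory in $D$ we have $\|\qd\|=O(1/\beta)$, and for almost every time
\begin{align*}
\dot V\le-\beta\|\qd\|^2/\lambda+C\|\qd\|^3 .
\end{align*}
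For $\beta$ above a constant independent of the fabric, this is at most $-\|\qd\|^2$. LaSalle's theorem gives condition 3.

Now assume condition 1, so that there is no positive loop.

\emph{The matrix $A$ is symmetric.} Otherwise it has a nonreal eigenvalue, a Jordan block, or two nonorthogonal eigenvectors with distinct eigenvalues. Each case gives an invariant plane on which $A$ is not symmetric. Let $J$ be a quarter turn of that plane. There $JA$ has positive determinant and nonzero trace, so $JA$ or $-JA$ is stable, and some ellipse about the origin is nowhere tangent to the field $JAq$. Then $Aq\cdot\tau\ne0$ along the ellipse. Suitably oriented and scaled down, it is a positive loop, a contradiction. So $A$ is symmetric and negative definite.

\emph{A product structure.} Take a sublevel set $\{U\le U_1\}$ whose interior contains $K_0$, the origin and the given ball. Replace the origin by the sphere $r=0$ of polar coordinates $q=r\vartheta$, and call the resulting compact manifold $\mathcal N$. The form
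\begin{align*}
\widehat\omega=\frac\omega r=\frac{f_0(r\vartheta)}r\cdot(\vartheta\,dr+r\,d\vartheta)
\end{align*}
is smooth on $\mathcal N$, and at $r=0$ it equals $(\vartheta^TA\vartheta)\,dr$. It vanishes nowhere, and its kernel is tangent to both boundaries. Blend $-\partial_r$ near $r=0$ with $f_0$ elsewhere to get a field $Y$ with $\widehat\omega(Y)>0$. It enters through $U=U_1$ and exits through $r=0$.

No half orbit of $Y$ stays in $\mathcal N$. If one did, its limit set would contain a short interior orbit arc, from $q_1$ to $q_2$ say. The orbit would pass near $q_2$ and later near $q_1$, and a straight chord would close that segment into a positive loop. So the orbits are the fibers of a product $\mathcal N\cong S^{n-1}\times[0,1]$, with $r=0$ at height zero.

\emph{An integrating factor.} The kernel of $\widehat\omega$ is transverse to the fibers and tangent to the boundary. Every path on the sphere therefore lifts, from any starting height, to a path tangent to the kernel. Suppose some lift of a closed path doesn't close. It lies in the interior, and after reversing it if necessary, it ends higher than it starts. Adding a small multiple of $Y$ to the lifting equation makes $\omega$ positive along the lift while it still ends higher. Following $Y$ back down closes a positive loop, a contradiction.

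So lifts of closed paths close. Let $\varrho$ be the height at which lifts from a given point meet one fixed fiber. This function is well defined and smooth, has positive derivative up the fibers, and is constant along the kernel. Thus $\widehat\omega=-m\,d\varrho$ and $\varrho=r\varrho_1$, with $m$ and $\varrho_1$ smooth and positive on $\mathcal N$. Put $\psi=\varrho^2/2$ and $\lambda=m/\varrho_1$. Then $f_0=-\lambda\,\partial\psi$ away from the origin, and $\psi$ is $C^1$ with $\partial\psi(0)=0$.

\emph{Regularity at the goal.} Let $\psi_2=\frac12r^2\varrho_1(0,\vartheta)^2$. The leading terms of $f_0=-\lambda\,\partial\psi$ give $Aq=-\lambda(0,\vartheta)\,\partial\psi_2$, and Euler's identity gives $q^TAq=-2\lambda(0,\vartheta)\psi_2$. Dividing, and using the symmetry of $A$,
\begin{align*}
\partial\log\psi_2=\partial\log|q^TAq| .
\end{align*}
So $\psi_2$ is a constant multiple of $q^TAq$, and $\lambda(0,\vartheta)$ is constant. Both $\partial_r\lambda$ and $r^{-1}\partial_\vartheta\lambda$ are then bounded, which makes $\lambda$ Lipschitz in $q$.
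\end{proof}

\section{Conclusions}
\label{sec:conclusions}

A capped policy is stable with a margin over every geometric fabric exactly when it decreases some function of position and energy. A designer who wants a guarantee that survives retraining of the fabric can build that function into the policy through Equation~\ref{eq:normal}, which leaves steering unrestricted. The other option is to bound the fabric's curvature and add damping, and under the assumptions of Section~\ref{sec:damping} the best compatible potential gives the exact asymptotic cost.

These are worst-case statements, and a particular fabric may need far less damping. The characterization leaves the critical damping value itself undecided, and its proof doesn't give an efficient way to compute a certificate. The damping law is proved for the Euclidean energy with scalar damping. Its form for other energies and for direction-dependent system metrics remains open.

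\end{document}
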